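# A SHARP LIPSCHITZ THRESHOLD FOR COMMON SOLUTIONS OF FIXED POINT, EQUILIBRIUM AND VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let Ω be the set of common solutions of a variational inequality and a monotone generalized mixed equilibrium problem, both with inverse strongly monotone operators, in a real Hilbert space. Let $T$ be a uniformly Lipschitzian mapping with a bounded orbit in Ω, and let $k\ge1$ be the asymptotic quadratic mean of given Lipschitz bounds for its powers. We define an angle $\Theta\in[0,\pi/2]$ between $T$ and Ω, and prove that $T$ has a fixed point in Ω whenever
$$k=1\qquad\text{or}\qquad k<\cos\Theta+\Theta\sin\Theta .$$
A scheme that uses the Lipschitz bounds, and a suitable lower bound for Θ when $k>1$, converges strongly to such a point. The case $k=1$ includes all asymptotically nonexpansive mappings. The threshold is exact for every positive angle: at equality a common solution may fail to exist, and in a nonseparable space no deterministic method can be guaranteed to find one even when it exists. An optimization problem with a nonconvex side constraint is treated as an application.

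## INTRODUCTION

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $A:K\to H$ is *μ-inverse strongly monotone*, where $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on $K$. We write $VI(K,A)$ for the set of $x\in K$ satisfying
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in K. \tag{1.1}$$

Let $\varphi:K\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\psi:K\to H$. Let $F:K\times K\to\mathbb R$ satisfy, for all $x,y,z\in K$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(y-x),z)\le F(x,z)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The solution set $GMEP$ of the generalized mixed equilibrium problem consists of the $x\in\operatorname{dom}\varphi$ with
$$F(x,y)+\varphi(y)-\varphi(x)+\langle\psi x,y-x\rangle\ge0\qquad\forall y\in K. \tag{1.2}$$

We consider mappings $T:K\to K$ with
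$$\|T^jx-T^jy\|\le k_j\|x-y\|,\qquad 1\le k_j\le L<\infty\qquad(j\ge1), \tag{1.3}$$
and put
$$\kappa_J=\Big(\frac1J\sum_{j=1}^Jk_j^2\Big)^{1/2},\qquad k=\limsup_{J\to\infty}\kappa_J .$$
When $k_j\to1$, the mapping is *asymptotically nonexpansive* (Goebel and Kirk, 1972), and then $k=1$. The problem is to find a point of
$$\Sigma=\operatorname{Fix}(T)\cap\Omega,\qquad\text{where }\ \Omega=VI(K,A)\cap GMEP .$$

Our starting point is the following statement.

**Theorem EB** (Ezeora and Bazuaye, 2019). *Let $A$ and $\psi$ be inverse strongly monotone, let (A1)–(A4) and a coercivity or boundedness condition hold, and let $\Sigma\neq\emptyset$. If $\sum_j(k_j^2-1)<\infty$, then a regularized Mann scheme built from $T^n$, with suitable parameters, converges strongly to a point of Σ.*

Hybrid projection methods need no summability under boundedness assumptions. See Kim and Xu (2006) for fixed points and Anh and Hieu (2015) for the three problems together. They still require $k_j\to1$. Without this requirement $\operatorname{Fix}(T)$ need not be convex, and its position relative to Ω becomes important. Luke, Thao and Tam (2018) give sufficient conditions for local convergence in which mild expansiveness is offset by metric subregularity.

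For the unconstrained problem $\Omega=K$, with $K$ bounded and $k_j\equiv k$, the existence question is settled. Lifshitz (1975) found fixed points for $k<\sqrt2$, and Baillon (1978–79) gave a fixed point free mapping with $k=\pi/2$. Tingley (1984) reached $\pi/2$ for noncontractive semigroups. Recently Ma (2026) proved existence for all $k<\pi/2$; see also arXiv:2612.23254. These theorems do not place the fixed point in a prescribed convex set that $T$ fails to preserve.

In this paper we determine the exact threshold for the constrained problem. It is
$$g(\Theta)=\cos\Theta+\Theta\sin\Theta,$$
where Θ is the angle of Definition 2.1. The function $g$ increases from $g(0)=1$ to $g(\pi/2)=\pi/2$. At one end, $k=1$ needs no condition on the angle and covers all the data of Theorem EB. At the other end, $\Omega=K$ has angle $\pi/2$ and gives Ma's Hilbert space theorem. To our knowledge, the threshold between these ends, the convergence theorem below it and the examples on it are new.

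Comparing lengths of curves in an auxiliary Hilbert space is also the device of Ma's proof. Here the extremal curve is a circular arc followed by a tangent segment, and the comparison shows that a projected Mann step makes progress.

## Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$. The set Ω is closed and convex by Lemma 2.4 below. We assume that it *contains a bounded orbit*, that is, a bounded set $\{T^iz:i\ge0\}$. This holds if $\Sigma\ne\emptyset$. By (1.3) all orbits are then bounded, so the quantities
$$r_n(x)=\max_{1\le j\le n}\|T^jx-x\|,\qquad r(x)=\sup_nr_n(x)$$
are finite. They are $(1+L)$-Lipschitz on $K$, and hence
$$y_n\to y\ \Longrightarrow\ r_n(y_n)\to r(y). \tag{2.1}$$

For $x\in H$ put
$$\rho_J(x)=\inf_{z\in\Omega}\Big(\frac1J\sum_{j=1}^J\|T^jz-x\|^2\Big)^{1/2}.$$
Let $\sigma_J(x)$ be the same infimum restricted to those $z$ for which $z,Tz,\dots,T^Jz\in\Omega$. Splitting an orbit segment in two shows that $J\sigma_J(x)^2$ is superadditive in $J$. By Fekete's lemma, $\sigma_J(x)$ converges to a limit, which is finite because Ω contains a bounded orbit. Set
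$$\rho(x)=\limsup_J\rho_J(x),\qquad \sigma(x)=\lim_J\sigma_J(x).$$
Thus ρ measures how near to $x$ an orbit *starting* in Ω can stay, and σ does the same for orbits *remaining* in Ω.

**Definition 2.1.** The *angle* Θ between $T$ and Ω is the largest $\theta\in[0,\pi/2]$ such that $\rho(x)\ge\sigma(x)\sin\theta$ for all $x\in\Omega$.

If $T(\Omega)\subset\Omega$, then $\rho=\sigma$ and $\Theta=\pi/2$. Section 4 bounds Θ from below by means of the usual linear regularity constant.

**Lemma 2.2.** *The function σ is 1-Lipschitz, $\sigma(P_\Omega x)\le\sigma(x)\le\operatorname{dist}(x,\Sigma)$ on $H$, and $\rho\le r$ on Ω. For $x,z\in K$ and $N>j$,*
$$\sqrt{1-j/N}\,\|T^jx-x\|\le(1+k_j)\Big(\frac1N\sum_{i=1}^N\|T^iz-x\|^2\Big)^{1/2}. \tag{2.2}$$
*In particular, $\|T^jx-x\|\le(1+k_j)\sigma(x)$ for $x\in K$.*

*Proof.* The first assertions follow from the definitions, Minkowski's inequality and the fact that $\|y-P_\Omega x\|\le\|y-x\|$ for $y\in\Omega$. For (2.2), take the $\ell^2$ norm over $1\le i\le N-j$ in
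$$\|T^jx-x\|\le k_j\|x-T^iz\|+\|T^{i+j}z-x\|.$$
Taking the infimum over admissible $z$ and letting $N\to\infty$ gives the last assertion. ∎

**Lemma 2.3.** *Let Γ be a Lipschitz curve of length ℓ in a Hilbert space, defined on $[0,1]$, with $s=\|\Gamma(1)\|>0$. Let $\theta\in(0,\pi/2]$. Suppose that $\|\Gamma(t)\|\ge s\sin\theta$ for all $t$ and that $\ell/s<g(\theta)$. Then the angle ω between $\Gamma(0)$ and $\Gamma(1)$ satisfies*
$$\pi/2-\omega\ge g(\theta)-\ell/s .$$

*Proof.* Put $b=\|\Gamma\|$ and $e=\Gamma/b$. Write $b_0=\min b=s\sin\vartheta$ with $\vartheta\in[\theta,\pi/2]$. Almost everywhere $\|\Gamma'\|^2=b^2\|e'\|^2+(b')^2$, so the Cauchy–Schwarz inequality gives
$$\|\Gamma'\|\ge b_0\|e'\|+\sqrt{1-b_0^2/b^2}\;|b'| .$$
The spherical curve $e$ has length at least ω, and $b$ takes every value in $[b_0,s]$. Therefore
$$\ell\ge b_0\omega+\int_{b_0}^s\sqrt{1-b_0^2/t^2}\,dt
=s\big[g(\vartheta)-(\pi/2-\omega)\sin\vartheta\big].$$
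Since $g'(\vartheta)=\vartheta\cos\vartheta\ge0$, we get $(\pi/2-\omega)\sin\vartheta\ge g(\theta)-\ell/s>0$, and the claim follows. ∎

The next lemma is standard (compare Blum and Oettli, 1994). We include the argument to show that no coercivity condition is needed.

**Lemma 2.4.** *Let $A$ be μ-inverse strongly monotone and ψ be α-inverse strongly monotone. For each $x\in H$ there is exactly one $z=Rx\in\operatorname{dom}\varphi$ such that*
$$F(z,y)+\varphi(y)-\varphi(z)+\alpha^{-1}\langle y-z,z-x\rangle\ge0\qquad\forall y\in K. \tag{2.3}$$
*The mapping*
$$S=\tfrac12\big[P_K(I-\mu A)+R(I-\alpha\psi)\big]:K\to K$$
*is nonexpansive. If $\Omega\neq\emptyset$, then $\operatorname{Fix}(S)=\Omega$.*

*Proof.* Let $h=\varphi+\|\cdot-x\|^2/(2\alpha)$. For $y\in\operatorname{dom}\varphi$, the set
$$D_y=\{z\in K:F(y,z)+h(z)\le h(y)\}$$
is closed and convex. It is bounded because $F(y,\cdot)$ and φ have continuous affine minorants. If $z=\sum\lambda_iy_i$ is a convex combination of points of $\operatorname{dom}\varphi$, then (A1), (A2) and (A4) give $\sum\lambda_i[F(y_i,z)+h(z)-h(y_i)]\le0$. So $z$ lies in some $D_{y_i}$. The KKM lemma of Fan (1961), in the weak topology, now gives a point $z\in\bigcap_yD_y$.

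For $y\in\operatorname{dom}\varphi$ and $y_t=z+t(y-z)$ we have
$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)\big(h(y_t)-h(z)\big).$$
Divide by $t$ and let $t\downarrow0$. By (A3) and the convexity of φ, this gives (2.3). Adding the inequalities (2.3) for two points $x,x'$ gives $\|z-z'\|^2\le\langle z-z',x-x'\rangle$. Hence $R$ is single valued and nonexpansive.

The two mappings averaged in $S$ are thus nonexpansive, with fixed point sets $VI(K,A)$ and $GMEP$. If these sets meet, strict convexity of the norm gives $\operatorname{Fix}(S)=\Omega$. ∎

**Lemma 2.5** (Wittmann, 1992). *Let $S:K\to K$ be nonexpansive with $\operatorname{Fix}(S)=\Omega\ne\emptyset$. Define $Q_0y=y$ and*
$$Q_ny=\tfrac1{n+1}\,y+\tfrac n{n+1}\,SQ_{n-1}y .$$
*Then $Q_ny\to P_\Omega y$ strongly for every $y\in K$.*

By induction each $Q_n$ is nonexpansive. So $y_n\to y$ implies $Q_ny_n\to P_\Omega y$.

## MAIN RESULTS

Fix $u\in H$, $v_1\in K$, $\beta\in(0,1)$ and $C>0$, and take $S$ from Lemma 2.4. The scheme has two parts.

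**Prediction.** For $i\ge1$ and each pair $(U,c)$ among $(S,1),(T,k_1),\dots,(T^i,k_i)$, put
$$e_{i,U}(z)=\frac{\|Uv_i-z\|^2-(c^2+1/i)\|v_i-z\|^2}{c^2-1+1/i}.$$
Define
$$f_n(z)=\|z-u\|^2+\tfrac12\max\{0,\ e_{i,U}(z):i\le n,\ \text{all such }U\},\qquad v_{n+1}=\arg\min_Kf_n. \tag{3.1}$$

**Correction.** Let $M_j=(1-\beta)I+\beta T^j$. For a finite word $\mathbf j=(j_1,\dots,j_m)$ of positive integers, put
$$W^n_{\mathbf j}=(Q_nM_{j_m})\cdots(Q_nM_{j_1}),\qquad W_{\mathbf j}=(P_\Omega M_{j_m})\cdots(P_\Omega M_{j_1}).$$
Only $W^n_{\mathbf j}$ is computed. Fix a list $\mathbf j(1),\mathbf j(2),\dots$ in which every word occurs infinitely often. Keep counters $c_1,c_2,\dots$, all initially equal to 1 and carried over from stage to stage.

At stage $n$ put $z_{n,0}=v_n$. For $l=1,\dots,n$, let $z=z_{n,l-1}$ and $y=W^n_{\mathbf j(c_l)}z$, and test whether
$$r_n(y)\le\tfrac12r_n(z)\qquad\text{and}\qquad\|y-z\|\le Cr_n(z). \tag{3.2}$$
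If so, put $z_{n,l}=y$. Otherwise put $z_{n,l}=z$ and increase $c_l$ by one. The output of the stage is $x_n=z_{n,n}$.

The prediction is a penalized variant of the shrinking projection method of Takahashi, Takeuchi and Kubota (2008). The counters follow the idea of identification by enumeration (Gold, 1967).

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let φ be proper, convex and lower semicontinuous, and let $A$ and ψ be inverse strongly monotone. Let $T:K\to K$ satisfy (1.3), and suppose that Ω contains a bounded orbit of $T$. Assume one of the following:*

*(i) $k=1$, with $\beta\in(0,1)$ and $C>0$ arbitrary;*

*(ii) $k<g(\theta)$ for some $\theta\in(0,\Theta]$, with*
$$\delta=\frac{g(\theta)-k}2,\qquad\beta=\frac{\sin\delta}3,\qquad C=\frac5{\sin\delta\,\sin\theta}.$$

*Then $\Sigma\ne\emptyset$, and $\{x_n\}$ converges strongly to a point $w\in\Sigma$ with*
$$\|w-u\|\le\Big(1+3C(1+L)\sqrt{k^2-1}\Big)\operatorname{dist}(u,\Sigma). \tag{3.3}$$
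*In case (i), $w$ is the unique point of Σ nearest to $u$. In case (ii),*
$$\operatorname{dist}(x,\Sigma)\le\frac{4\,\sigma(x)}{\sin\delta}\qquad\forall x\in\Omega. \tag{3.4}$$

**Proof.**

**Step 1.** *Assume (ii), and let $q=1-\frac1{24}\sin^2\delta\,\sin\theta$. For every $x\in\Omega$ there is $j\ge1$ such that $x^+=P_\Omega M_jx$ satisfies*
$$\sigma(x^+)+\frac{\sin\delta}4\|x^+-x\|\le q\,\sigma(x). \tag{3.5}$$

Write $\sigma=\sigma(x)$. If $\sigma=0$, then $Tx=x$ by Lemma 2.2, and any $j$ works. So let $\sigma>0$. Choose $\theta'\in(\theta/2,\theta)$ with $g(\theta')>g(\theta)-\delta/2$. Since $\rho(x)\ge\sigma\sin\theta$, we can fix $J$ such that
$$\rho_J(x)>\sigma\sin\theta',\qquad\kappa_J<k+\delta/2 .$$
Put $d_j=T^jx-x$ and $a=\big(J^{-1}\sum_{j\le J}\|d_j\|^2\big)^{1/2}$. Then $a\ge\rho_J(x)$, and $a\le(1+\kappa_J)\sigma$ by Lemma 2.2. Hence
$$\tfrac12\sigma\sin\theta\le a\le3\sigma. \tag{3.6}$$

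For each $N>J$ choose $z=z_N$ with $z,Tz,\dots,T^Nz\in\Omega$ such that the vectors $\xi_i=T^iz-x$ satisfy
$$\Phi_N:=\Big(\frac1N\sum_{i=1}^N\|\xi_i\|^2\Big)^{1/2}\longrightarrow\sigma\qquad(N\to\infty).$$
Let $N'=N-J$. Give $H^{N'\times J}$ the inner product averaged over the entries, and consider the curve
$$\Gamma(t)=\big(T^j(x+t\xi_i)-x\big)_{1\le i\le N',\ 1\le j\le J},\qquad0\le t\le1 .$$
It has the following three properties.

- Each point $x+t\xi_i$ lies in Ω, so $\|\Gamma(t)\|\ge\rho_J(x)$.
- By (1.3), Γ is Lipschitz and has length $\ell\le\kappa_J\sqrt{N/N'}\,\Phi_N$.
- Its endpoints are $\Gamma(0)=(d_j)$ and $\Gamma(1)=(\xi_{i+j})$. Each $T^jz$ with $j\le J$ is admissible for $\sigma_{N'}$, so $s=\|\Gamma(1)\|$ lies between $\sigma_{N'}(x)$ and $\sqrt{N/N'}\,\Phi_N$. Thus $s\to\sigma$.

For large $N$ we therefore have $\|\Gamma(t)\|\ge s\sin\theta'$ and $g(\theta')-\ell/s>\delta$. Lemma 2.3 gives
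$$\langle\Gamma(0),\Gamma(1)\rangle\ge as\sin\delta .$$

Let $m=N^{-1}\sum_{i\le N}\xi_i$. For $j\le J$, the sum $N^{-1}\sum_{i\le N'}\xi_{i+j}$ omits exactly $J$ of the terms of $m$. It therefore differs from $m$ by at most $\sqrt{J/N}\,\Phi_N$ in norm, and
$$\frac1J\sum_{j\le J}\langle m,d_j\rangle\ge\frac{N'}N\,as\sin\delta-a\sqrt{J/N}\,\Phi_N .$$
Using the same $z$ to estimate $\sigma_N$ at $M_jx=x+\beta d_j$, we get
$$\sigma_N(M_jx)^2\le\Phi_N^2-2\beta\langle m,d_j\rangle+\beta^2\|d_j\|^2 .$$
Average over $j\le J$ and let $N\to\infty$. Since $\beta a\le\sigma\sin\delta$ by (3.6),
$$\frac1J\sum_{j\le J}\sigma(M_jx)^2\le\sigma^2-2\beta a\sigma\sin\delta+\beta^2a^2\le\Big(\sigma-\tfrac12\beta a\sin\delta\Big)^2 .$$
The average of $\|M_jx-x\|$ is at most $\beta a$. Hence some $j\le J$ satisfies
$$\sigma(M_jx)+\tfrac14\sin\delta\,\|M_jx-x\|\le\sigma-\tfrac14\beta a\sin\delta\le q\sigma,$$
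where the last inequality uses (3.6). Replacing $M_jx$ by its projection on Ω increases neither term on the left. This proves (3.5).

**Step 2.** *The set Σ is nonempty. In case (ii), (3.4) holds, and every $x\in\Omega$ with $r(x)>0$ admits a word $\mathbf j$ such that*
$$r(W_{\mathbf j}x)<\tfrac12r(x),\qquad\|W_{\mathbf j}x-x\|<Cr(x). \tag{3.7}$$

In case (ii), start from $y_0=x$ and apply Step 1 repeatedly. We obtain $y_i\in\Omega$ with
$$\sigma(y_i)\le q^i\sigma(x),\qquad\sum_i\|y_{i+1}-y_i\|\le\frac{4\sigma(x)}{\sin\delta}.$$
The limit $p$ lies in Ω and has $\sigma(p)=0$, so $p\in\Sigma$. This proves (3.4). Moreover, $r(y_i)\to0$ and $\sigma(x)\le r(x)/\sin\theta$. So (3.7) holds for the word leading to $y_i$ once $i$ is large.

In case (i) we use the classical barycentre argument. Let $\{T^iz\}\subset\Omega$ be bounded and let LIM be a Banach limit. Define $b\in\Omega$ by $\langle b,y\rangle=\operatorname{LIM}_i\langle T^iz,y\rangle$ for $y\in H$, and let $\nu=\operatorname{LIM}_i\|T^iz-b\|^2$. Then
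$$\nu+\|T^jb-b\|^2=\operatorname{LIM}_i\|T^{i+j}z-T^jb\|^2\le k_j^2\nu .$$
Since $k=1$, the Cesàro means of $\|T^jb-b\|^2$ tend to zero. By (2.2), $Tb=b$.

**Step 3.** *With $d=\operatorname{dist}(u,\Sigma)$, the sequence $\{v_n\}$ converges strongly to a point $v\in\Omega$ such that*
$$\|v-u\|\le d,\qquad r(v)\le(1+L)\sqrt{2(k^2-1)}\;d. \tag{3.8}$$

Each function $\|z-u\|^2+e_{i,U}(z)$ is affine in $z$. Hence $f_n-\frac12\|\cdot-u\|^2$ is convex and continuous, and (3.1) is well defined. With $m_n=f_n(v_{n+1})$ we have
$$f_n(z)\ge m_n+\tfrac12\|z-v_{n+1}\|^2\qquad\forall z\in K. \tag{3.9}$$
If $p\in\Sigma$, then every $e_{i,U}(p)\le0$, so $f_n(p)=\|p-u\|^2$. Thus $m_n\le d^2$. Since $f_n$ increases with $n$, (3.9) gives
$$m_{n'}\ge m_n+\tfrac12\|v_{n'+1}-v_{n+1}\|^2\qquad(n'\ge n).$$
So $\{m_n\}$ converges and $\{v_n\}$ is Cauchy. Let $v$ be its limit.

For fixed $n$ we have $f_n(v)=\lim_{n'}f_n(v_{n'+1})\le d^2$. Therefore $\|v-u\|\le d$ and $e_{n,U}(v)\le2d^2$. Clear the denominator in the last inequality and let $n\to\infty$ with $U$ fixed. This gives $Sv=v$ and
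$$\|T^jv-v\|^2\le2(k_j^2-1)d^2\qquad(j\ge1).$$
Now (2.2), with $x=z=v$, gives (3.8).

If $k=1$, then $v\in\Sigma$, so $\|v-u\|=d$ and $m_n\to d^2$. By (3.9), any $p\in\Sigma$ with $\|p-u\|=d$ equals $v$.

**Step 4.** *The sequence $\{x_n\}$ converges strongly to some $w\in\Sigma$ with $\|w-v\|\le2Cr(v)$.*

An accepted correction at least halves $r_n$, and a rejected one changes nothing. So (3.2) gives
$$\|x_n-z_{n,l}\|\le2Cr_n(z_{n,l})\qquad(0\le l\le n). \tag{3.10}$$
Put $z_0=v$. Suppose that $z_{n,l-1}\to z_{l-1}\in\Omega$ as $n\to\infty$.

If $r(z_{l-1})=0$, then (2.1) and (3.10) show that $x_n\to z_{l-1}\in\Sigma$, and we stop. In case (i) this happens at $l=1$.

Otherwise we are in case (ii). Choose a word satisfying (3.7) at $z_{l-1}$. By Lemma 2.5, $W^n_{\mathbf j}z_{n,l-1}\to W_{\mathbf j}z_{l-1}$ for every word $\mathbf j$. Together with (2.1), this shows that the chosen word passes the test (3.2) at level $l$ for all large $n$.

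The counter $c_l$ rises in steps of one, and the chosen word occurs infinitely often in the list. If $c_l$ were unbounded, it would reach that word at a late stage and never move again. So $c_l$ is eventually constant, and from then on a single word $\mathbf j$ is always accepted. Consequently $z_{n,l}\to z_l:=W_{\mathbf j}z_{l-1}\in\Omega$, with
$$r(z_l)\le\tfrac12r(z_{l-1}),\qquad\|z_l-z_{l-1}\|\le Cr(z_{l-1}).$$

If this induction never stops, then $z_l$ converges to a point $w\in\Omega$ with $r(w)=0$. By (3.10),
$$\limsup_n\|x_n-w\|\le\|z_l-w\|+2Cr(z_l)\longrightarrow0\qquad(l\to\infty).$$
Whether or not it stops, $\|w-v\|\le C\sum_{l\ge0}2^{-l}r(v)=2Cr(v)$. Combining this with (3.8) gives (3.3), and gives $w=v$ in case (i). ∎

**Corollary 3.2.** *Let $F,\varphi,A,\psi$ be as in Theorem 3.1. Let $T$ be asymptotically nonexpansive with $\Sigma\ne\emptyset$, and take $u=0$. Then $\{x_n\}$ converges strongly to the element of Σ of least norm. No rate for $k_j\to1$, and no coercivity or boundedness condition, is required.*

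We next show that $g$ cannot be improved at any angle. By a *deterministic method* we mean a rule that knows all the data except $T$ and produces a sequence of outputs. Before each output it evaluates $T$ at finitely many points, and it chooses these points and the output from the previous answers. The scheme above is such a method.

**Theorem 3.3.** *Let $\theta\in(0,\pi/2]$ and $k=g(\theta)$.*

*(a) On the closed unit ball of $\ell^2$ there are data satisfying the standing assumptions of Theorem 3.1, with $k_j\equiv k$ and $\Theta\ge\theta$, for which $\Sigma=\emptyset$.*

*(b) There is a nonseparable Hilbert space in which, for every deterministic method, some data with $k_j\equiv k$, $\Theta\ge\theta$ and $\Sigma\ne\emptyset$ force every output to lie at distance at least 1 from Σ.*

**Proof.** The construction extends Baillon's example, whose profile is the quarter circle obtained below for $\theta=\pi/2$.

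**Step 1.** *The profile.* For $0\le s\le k$ put $\chi(s)=\min\{s/\sin\theta,\theta\}$, and define a plane curve $\gamma=(\gamma_1,\gamma_2)$ by
$$\gamma(0)=(0,\sin\theta),\qquad\gamma'=(\cos\chi,-\sin\chi).$$
It follows the circle of radius $\sin\theta$ about the origin for length $\theta\sin\theta$, and then follows the tangent for length $\cos\theta$. It stays in the unit disc and meets the horizontal axis only at $\gamma(k)=(1,0)$. Since $\gamma_1$ is concave,
$$s/k\le\gamma_1(s)\le s. \tag{3.11}$$
The inner product of $\gamma(s)$ with the unit vector $(\sin\chi,\cos\chi)$ is $\sin\theta$. Hence
$$\|\gamma(s)-(b,0)\|\ge\sin\theta-b\sin\chi\ge(1-b)\sin\theta\qquad(0\le b\le1). \tag{3.12}$$

Comparing length with chord gives $k^2\ge1+\sin^2\theta$. With $c=\cos\theta$, it follows that
$$k^2\cos^2(\theta/2)\ge\tfrac12(2-c^2)(1+c)\ge1 .$$
Projecting γ on the direction $(\cos\frac\theta2,-\sin\frac\theta2)$ now yields $|s-s'|\le k\|\gamma(s)-\gamma(s')\|$. For $b\ge0$ and $t\in\mathbb R$ define
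$$\lambda(b,t)=\min\Big\{k,\ kb,\ \min_{0\le s\le k}\big[s+k\|(b,t)-\gamma(s)\|\big]\Big\}.$$
This function is $k$-Lipschitz with values in $[0,k]$. By the preceding inequality and (3.11), $\lambda(\gamma(s))=s$.

**Step 2.** *The mapping.* Let $E$ be an infinite-dimensional Hilbert space and let $K$ be the closed unit ball of $H=E\oplus\mathbb R$. For a unit vector $e\in E$ and $b\ge0$, set
$$\Pi(be,t)=\big(\gamma_1(\lambda)e,\gamma_2(\lambda)\big),\qquad\lambda=\lambda(b,t).$$
This is well defined at $b=0$, where $\lambda=0$. It retracts $K$ onto
$$M=\{(\gamma_1(s)e,\gamma_2(s)):0\le s\le k,\ \|e\|=1\}.$$
For two points $(be,t)$ and $(\tilde b\tilde e,\tilde t)$, the squared distance between their images is
$$\|\gamma(\lambda)-\gamma(\tilde\lambda)\|^2+\gamma_1(\lambda)\gamma_1(\tilde\lambda)\|e-\tilde e\|^2\le k^2\big[(b-\tilde b)^2+(t-\tilde t)^2+b\tilde b\|e-\tilde e\|^2\big],$$
because $\gamma_1(\lambda)\le\lambda\le kb$. The bracket is the squared distance between the two points. So Π is $k$-Lipschitz.

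Let $V$ be a linear isometry of $E$ into itself, extended by the identity on $\mathbb R$, and put $T=V\Pi$. As $V(M)\subset M$, we have $T^j=V^j\Pi$. Thus (1.3) holds with $k_j\equiv k$.

Take $A(x,t)=(0,t)$ and let $F,\varphi,\psi$ vanish. Then Ω is the unit ball of $E$. It contains the orbit of every unit vector of $E$, and
$$\Sigma=\{e\in E:\|e\|=1,\ Ve=e\}.$$

**Step 3.** *The angle.* Write $x\in\Omega$ as $x'+x''$, where $x'$ is the orthogonal projection of $x$ on the fixed space of $V$ in $E$. The mean ergodic theorem gives $J^{-1}\sum_{j\le J}(V^*)^jx''\to0$. Hence, uniformly for $y\in M$,
$$\frac1J\sum_{j\le J}\|V^jy-x\|^2\longrightarrow\|y-x'\|^2+\|x''\|^2 .$$
By (3.12),
$$\rho(x)^2\ge(1-\|x'\|)^2\sin^2\theta+\|x''\|^2 .$$
Now take $y=x'/\|x'\|$, or any unit vector of $E$ if $x'=0$. Its orbit stays in Ω, so
$$\sigma(x)^2\le(1-\|x'\|)^2+\|x''\|^2 .$$
Therefore $\Theta\ge\theta$.

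**Step 4.** *The choice of $V$.* For (a), let $V$ be the right shift of $E=\ell^2$.

For (b) we use a resisting oracle in the manner of Nemirovski and Yudin (1983). Let $E=\ell^2(\mathbb N\times\Lambda)$ with Λ uncountable, and let $V$ shift each column $\mathbb N\times\{\iota\}$. Run the method on $T=V\Pi$. Its queries and outputs form a countable set, so they all vanish on some column.

Let $\tilde V$ be the identity on that column and equal to $V$ on the others. The mappings $\tilde V\Pi$ and $V\Pi$ agree at every query, so the method has the same run on both. For $\tilde V\Pi$, the set Σ is the unit sphere of the chosen column. Every output is orthogonal to that column, and so lies at distance at least 1 from Σ. ∎

Consider the class of all data with $k\le k_0$ and $\Theta\ge\theta_0$, where $k_0\geq1$. Theorems 3.1 and 3.3 show that a bounded orbit in Ω guarantees a common solution throughout this class *if and only if* $k_0=1$ or $k_0<g(\theta_0)$. Indeed, if neither condition holds, apply Theorem 3.3 with the angle $\theta\ge\theta_0$ for which $g(\theta)=\min\{k_0,\pi/2\}$. The same criterion decides whether, in every Hilbert space, some deterministic method converges strongly to a common solution for all members of the class that have one.

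## Application

Let $M\subset K$ be a set, possibly nonconvex, and consider the problem
$$\text{find }x\in M\text{ such that }\varphi(x)=\min_K\varphi. \tag{4.1}$$
Let $D$ be the set of minimizers of φ on $K$. Suppose that $D\cap M\neq\emptyset$ and that $T$ is a $k$-Lipschitz retraction of $K$ onto $M$, where $k\ge1$. Suppose also that, for some $\tau\ge1$,
$$\operatorname{dist}(x,D\cap M)\le\tau\operatorname{dist}(x,M)\qquad\forall x\in D .$$

Take $F,A,\psi$ equal to zero. Then $\Omega=D$, $k_j\equiv k$, and $R$ is the proximal mapping of $\alpha\varphi$ on $K$. On $D$ we have $\rho\ge\operatorname{dist}(\cdot,M)$ and $\sigma\le\operatorname{dist}(\cdot,D\cap M)$. Hence $\sin\Theta\ge1/\tau$. By Theorem 3.1, the scheme converges strongly to a solution of (4.1) whenever
$$k<\sqrt{1-\tau^{-2}}+\tau^{-1}\arcsin(\tau^{-1}).$$

**Remark 4.1.** Linear regularity also bounds the angle when $T$ is not a retraction. Let $k<\pi/2$ and $\Sigma\ne\emptyset$, and suppose that $\operatorname{dist}(x,\Sigma)\le\tau\operatorname{dist}(x,\operatorname{Fix}T)$ on Ω. Apply (3.4) with $K$ in place of Ω and $\theta=\pi/2$. The function σ formed with $K$ is at most the function ρ formed with Ω, so
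$$\operatorname{dist}(x,\operatorname{Fix}T)\le\frac{4\rho(x)}{\sin(\pi/4-k/2)}\qquad(x\in\Omega).$$
It follows that $\sin\Theta\ge\sin(\pi/4-k/2)/(4\tau)$. Thus Theorem 3.1 applies for all $k$ below a number greater than 1 that depends only on τ.

**Remark 4.2.** Our scheme is not the one in Theorem EB, and its stages cost more. It uses the numbers $k_j$, solves a strongly convex subproblem and searches over exponents. We claim no rate of convergence for $\{x_n\}$. In case (ii) the subproblem can be avoided at the price of (3.3): Step 4 works for any sequence in $K$ converging to a point of Ω, such as $v_n=Q_nv_1$.

**Prototypes.** A suitable list is obtained by writing down, for $m=1,2,\dots$, all words of length at most $m$ with letters at most $m$. At the angles $\pi/6$, $\pi/4$ and $\pi/3$ the thresholds are approximately $1.128$, $1.262$ and $1.407$. For $\theta=\pi/4$ and $k=1.2$, condition (ii) gives $\beta\approx0.0104$ and $C\approx226$.
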